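# A VANISHING BANDWIDTH IS NOT NECESSARY FOR $L_1$-CONVERGENCE OF MULTIVARIATE LOCAL POLYNOMIAL REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $X$ have a bounded positive density on a convex body $Q\subset R^d$. Let the kernel be bounded, supported by the unit ball, locally bounded away from zero inside it, and continuous at $0$. The Nadaraya–Watson estimator then converges in $L_1$ to a nonconstant regression function only if its bandwidth tends to zero. We show that for $d\ge2$ this necessity does not extend to local polynomials of any degree $p\ge1$. For every such kernel and every $0<r<\operatorname{diam}Q$, there are a smooth positive design density and a continuous regression function, not a polynomial of degree $\le p$, for which the fixed bandwidth $r$ gives $L_1$ error $O_P(n^{-1/2})$ whenever $EY^2<\infty$. On the unit cube, as $r\to0$, such regression functions approximate every continuous function uniformly, while the densities stay between two fixed constants. For $d=1$ we prove the last statement for a specially constructed even kernel.

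## § 1. Introduction and Results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$, with $E|Y|<\infty$. Write $F$ for the law of $X$ and $m(x)=E(Y|X=x)$. Let $\mathcal P$ be the space of polynomials of degree at most $p$. The local polynomial estimator is

$$m_n(x)=\hat q_x(x),\qquad \hat q_x=\arg\min_{q\in\mathcal P}\sum_{i=1}^n\bigl(Y_i-q(X_i)\bigr)^2K\Bigl(\frac{X_i-x}{h_n}\Bigr), \tag{1.1}$$

with $m_n(x)=0$ if the minimizer is not unique. For $p=0$ it is the Nadaraya–Watson estimator. Its $L_1$ error is

$$J_n=\int|m_n(x)-m(x)|\,dF(x). \tag{1.2}$$

Convergence of $J_n$ is usually proved under the conditions $h_n\to0$ and $nh_n^d\to\infty$. Devroye [1] showed that both are necessary in kernel density estimation. Sun [2] posed the corresponding inverse problem for regression with $p=0$, at one given distribution. His theorem on the necessity of $h_n\to0$ assumes that no fixed bandwidth makes the estimator unbiased almost everywhere. Devroye and Krzyżak [3] proved necessity for $p=0$ when convergence is required at all distributions with bounded $Y$.

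For a design with positive density on a convex body, Sun's assumption can be replaced by the requirement that $m$ be nonconstant; see the Proposition below. The natural extension to the estimator (1.1) would say that $h_n\to0$ is necessary unless $m\in\mathcal P$. We disprove it.

It is known that a bandwidth need not shrink when $m$ belongs to the fitted family, or in the directions of irrelevant covariates; see Gozalo and Linton [4] and Moriyama [5]. It is also known that, for radial kernels, the leading interior term of the local linear bias vanishes at harmonic functions [6, 7]. That fact does not control the remaining terms or the boundary, whereas convergence at a fixed bandwidth requires the whole limiting bias to vanish almost everywhere. Vectors reproduced by a smoother also play a part in the theory of backfitting [8]. I know of no earlier example of $L_1$-convergence of (1.1) at a fixed bandwidth with $m\notin\mathcal P$ and a positive design density on a convex body.

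In what follows, $\|\cdot\|$ is any norm, and $Q$ is a compact convex set with nonempty interior. The kernel $K\ge0$ is a bounded Borel function, continuous at $0$, with

$$K(x)=0\ \text{ for }\|x\|>1,\qquad \inf_{\|x\|\le s}K(x)>0\ \text{ for every }s<1. \tag{1.3}$$

Up to scale, this includes all kernels in Sun's Theorem 2, as well as the Epanechnikov, biweight and tricube kernels.

Call a pair $(f,m)$ *exceptional for the bandwidth $r$* if the following hold.

* $f$ is a probability density on $Q$, strictly positive and $C^\infty$ up to the boundary.
* $m$ is continuous on $Q$ and $m\notin\mathcal P$.
* For every $(X,Y)$ with design density $f$ and regression function $m$, we have $J_n\to0$ in probability whenever $h_n\to r$. If $h_n=r$ and $EY^2<\infty$, then $J_n=O_P(n^{-1/2})$.

The first result gives such a pair for every kernel as above.

**Theorem 1.** *If $d\ge2$, $p\ge1$ and $0<r<\operatorname{diam}Q$, then there is an exceptional pair for $r$.*

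The second result shows that the exceptional regression functions are dense, even within a fixed class of designs. Put $\omega_g(r)=\sup\{|g(x)-g(x')|:\|x-x'\|\le r\}$.

**Theorem 2.** *Let $d\ge2$, $p\ge1$ and $Q=[0,1]^d$. There are positive constants $r_0,C_1,C_2$, depending only on $d$, $p$, $K$ and the norm, such that for every nonconstant $g\in C(Q)$ and every $0<r\le r_0$, some exceptional pair for $r$ satisfies*

$$C_1^{-1}\le f\le C_1,\qquad \sup_Q|m-g|\le C_2\,\omega_g(r). \tag{1.4}$$

Thus necessity cannot be restored by confining $m$ to a nonempty open subset of $C(Q)$. On the line we obtain the same conclusion for a suitable kernel in Sun's class.

**Theorem 3.** *Let $d=1$ and $p\ge1$. There is an even kernel, strictly positive and $C^\infty$ on $[-1,1]$ and zero elsewhere, for which the conclusion of Theorem 2 holds.*

The next statement marks the limits of these theorems. The degree cannot be zero, the range of $r$ cannot in general be enlarged, and $C_1$ cannot in general be taken close to $1$.

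**Proposition.** (a) *Let $p=0$, and let $X$ have a bounded density on $Q$ that is positive almost everywhere on $Q$. If $m$ is not almost everywhere constant and $J_n\to0$ in probability, then $h_n\to0$.*

(b) *If $K=I_{(\|x\|\le1)}$, there is no exceptional pair for $r\ge\operatorname{diam}Q$.*

(c) *Let $p=1$ and let $K$ be even. There is $\delta>0$, depending only on $K$, such that if $(f,m)$ is exceptional for $r$ and $\sup f/\inf f\le1+\delta$, then $m$ attains its maximum within distance $r$ of $\partial Q$.*

We do not settle the case of the usual kernels on the line, nor that of kernels with unbounded support.

We use the following notation. The closed ball with centre $x$ and radius $s$ is $\mathbb B(x,s)$. Let $D=\dim\mathcal P$, and let $e(v)$ be the column of the $D$ monomials. For a finite measure $\mu$ put

$$\Gamma_\mu(x)=\int K(u-x)\,e(u-x)e(u-x)^T\,d\mu(u),$$

$$S_\mu m(x)=e(0)^T\Gamma_\mu(x)^{-1}\int K(u-x)\,e(u-x)\,m(u)\,d\mu(u), \tag{1.5}$$

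whenever the inverse exists. This is the value at $x$ of the weighted least squares fit to $m$. The operator $S_\mu$ reproduces $\mathcal P$ and does not change when $\mu$ is multiplied by a constant. We write $S_{\mu,r}$ when $K(v)$ is replaced by $K(v/r)$, read as $K(0)$ if $r=\infty$. We write $S_f$ when $\mu$ has density $f$ on $Q$, and $S_w$ when $\mu=\sum w_z\delta_z$.

A point $x$ *sees* $z$ if $K(z-x)>0$. A set of $D$ points is *unisolvent* if no nonzero member of $\mathcal P$ vanishes on it.

## § 2. The Proof of Theorems

The first lemma reduces the problem to the equation $S_fm=m$. We then solve this equation on a finite set, in such a way that any small disturbance can be compensated by changing the weights and values. This stability allows the finite design to be replaced by a positive density.

**Lemma 1.** *Let $X$ have a bounded density on $Q$, positive almost everywhere on $Q$. If $h_n\to r\in(0,\infty]$, then*

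$$\int|m_n-S_{F,r}m|\,dF\to0\quad\text{in probability}. \tag{2.1}$$

*The same holds along subsequences. If $h_n=r<\infty$ and $EY^2<\infty$, the integral is $O_P(n^{-1/2})$.*

*Proof* Let $\Gamma_n(x)$ and $\beta_n(x)$ be the averages over $i\le n$ of

$$K\Bigl(\frac{X_i-x}{h_n}\Bigr)e(X_i-x)e(X_i-x)^T\quad\text{and}\quad K\Bigl(\frac{X_i-x}{h_n}\Bigr)e(X_i-x)Y_i.$$

Let $\Gamma(x)$ and $\beta(x)$ be their expectations with $r$ in place of $h_n$.

Cover $Q$ by finitely many balls centred in $Q$, of radius $\inf_nh_n/4$. On each ball the Gram matrix of the monomials with respect to $F$ is positive definite. By (1.3) and the law of large numbers, there is $c>0$ such that, with probability tending to one, $\Gamma_n(x)\ge cI$ and $\Gamma(x)\ge cI$ for all $x\in Q$. Since $\beta$ is bounded, on this event

$$|m_n-S_{F,r}m|\le C\bigl(|\Gamma_n-\Gamma|+|\beta_n-\beta|\bigr). \tag{2.2}$$

If $EY^2<\infty$, the entries of $\Gamma_n$ and $\beta_n$ have variance $O(1/n)$, uniformly in $x$. This proves the last assertion. Moreover,

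$$\iint\Bigl|K\Bigl(\frac{u-x}{h_n}\Bigr)-K\Bigl(\frac{u-x}{r}\Bigr)\Bigr|\,dF(u)\,dF(x)\to0,$$

by continuity of dilations in $L_1$ if $r<\infty$, and by continuity of $K$ at $0$ if $r=\infty$. Hence for bounded $Y$ the expected integral of the right side of (2.2) tends to zero. Truncating $Y$ at level $M$ changes it by at most $C\,E|Y|I_{(|Y|>M)}$, and (2.1) follows. ∎

*Proof of the Proposition* (a) Suppose that $h_n\to r\in(0,\infty]$ along a subsequence. By Lemma 1, $m=S_{F,r}m$ almost everywhere. The convolution of a bounded function with an integrable one is continuous, so we may take $m$ continuous, with equality on all of $Q$. Now $m(x)$ is an average of $m$ with nonnegative weights, positive almost everywhere near $x$. The set where $m$ is maximal is therefore open and closed in $Q$, and $m$ is constant.

(b) Here $S_{F,r}m$ is the projection of $m$ on $\mathcal P$ in $L_2(F)$. Lemma 1 forces $m\in\mathcal P$.

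(c) Rescale so that $r=1$. By Lemma 1, $m=S_fm$. Suppose that $\mathbb B(x,1)\subset Q$. If $f$ is constant, then $e(0)^T\Gamma_F(x)^{-1}e(v)$ is a positive constant, since $\int vK(v)\,dv=0$. It remains positive for $\|v\|\le1$ when $\sup f/\inf f$ is close enough to $1$. So if such an $x$ is a maximum point, all nearby points are too. As $Q$ is connected, the maximum points cannot all be at distance greater than $1$ from $\partial Q$. ∎

We need a quantitative form of the surjective mapping theorem of Graves [9].

**Lemma 2.** *For $L\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\Phi$ be a $C^2$ map between Banach spaces, defined on the ball of radius $1/L$ about $x_0$. Suppose that $\Phi(x_0)=0$, that $\|\Phi''\|\le L$, and that $\Phi'(x_0)$ has a linear right inverse $G$ of norm at most $L$. Then every $C^1$ map $\Psi$ with $\|\Psi-\Phi\|+\|\Psi'-\Phi'\|\le\delta$ on this ball has a zero within $\varepsilon$ of $x_0$, at which $\Psi'$ has a right inverse of norm at most $2L$.*

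*Proof* Take $s=\min\{\varepsilon/L,1/(4L^3)\}$ and $\delta=s/2$. For $\|\xi\|\le s$,

$$\|I-\Psi'(x_0+G\xi)G\|\le(\delta+L^2s)L\le1/2.$$

Thus $\xi\mapsto\xi-\Psi(x_0+G\xi)$ is a contraction of the ball $\|\xi\|\le s$ into itself. Its fixed point gives the zero, and $G(\Psi'G)^{-1}$ is the right inverse. ∎

A *seed* is a finite set $Z$, with weights $w\in(0,\infty)^Z$ and values $m\in R^Z$, having these properties:

* $Z$ contains a unisolvent set of diameter less than $1/2$, and each point of $Z$ sees some unisolvent subset of $Z$;
* $S_wm=m$ on $Z$, but $m$ is not the restriction of a member of $\mathcal P$;
* the derivative of $(w,m)\mapsto m-S_wm$ at this point is onto $R^Z$.

Finitely many vectors *positively span* $R^N$ if their nonnegative combinations fill $R^N$. Equivalently, every nonzero linear functional is negative on one of them. This property survives small perturbations and positive rescalings of the vectors. It holds under the following triangular condition.

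(T) *For each $i\le N$, two of the vectors have $i$th coordinates of strictly opposite signs and all later coordinates zero.*

Indeed, a functional whose first nonzero coefficient is the $i$th is negative on one of these two vectors.

**Lemma 3.** *Let $A,B,U$ be disjoint finite sets, with $A$ and $B$ unisolvent and $\operatorname{diam}A<1/2$. Put $H=A\cup B$. Suppose that each point of $H$ sees all of its own set and none of the other, and that each point of $U$ sees a unisolvent subset of $H$.*

*For $z\in H$, let $\ell_z\in\mathcal P$ be the Lagrange polynomial of $z$ in its own set. Fix $\Delta\in\mathcal P\setminus\{0\}$, and put $\pi_z=0$ for $z\in A$ and $\pi_z=\Delta$ for $z\in B$. Give $H$ positive weights $w$ and the values $m(z)=\pi_z(z)$, and let $\hat m(u)=S_wm(u)$ for $u\in U$. If the vectors*

$$V(u)=\Bigl(K(u-z)\,\ell_z(u)\,[\hat m(u)-\pi_z(u)]\Bigr)_{z\in H},\qquad u\in U, \tag{2.3}$$

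*positively span $R^H$, then there is a seed on $H\cup U$.*

*Proof* Writing $-\sum V(u)$ as a nonnegative combination, we find $\alpha^0_u>0$ with $\sum\alpha^0_uV(u)=0$.

Keep the weights and values on $H$, and give each $u\in U$ a weight $\tau\alpha_u$ and a value $m_u$. Let $q_x$ be the polynomial fitted at $x\in H\cup U$. It depends smoothly on $(\tau,\alpha,(m_u))$ near $\tau=0$. At $\tau=0$ we have $q_z=\pi_z$ for $z\in H$, and $q_u(u)=\hat m(u)$ for $u\in U$.

The normal equation at $z\in H$, tested against $\ell_z$, reads

$$w_zK(0)\,[m(z)-q_z(z)]=-\tau\sum_u\alpha_uK(u-z)\ell_z(u)\,[m_u-q_z(u)].$$

For $\tau>0$, the components of $m-Sm$ are therefore nonzero constant multiples of

$$m_u-q_u(u)\quad(u\in U),\qquad \sum_u\alpha_uK(u-z)\ell_z(u)\,[m_u-q_z(u)]\quad(z\in H). \tag{2.4}$$

At $\tau=0$ these expressions vanish for $\alpha=\alpha^0$ and $m_u=\hat m(u)$. Their derivative in $((m_u),\alpha)$ is block triangular. One diagonal block is the identity and the other has columns $V(u)$, so it is onto. By Lemma 2, a zero with surjective derivative and positive $\alpha$ exists for small $\tau>0$.

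Finally, $m$ vanishes on $A$ but not on all of $B$, so it does not come from $\mathcal P$. ∎

To evaluate (2.3) we use Jacobi's formula for least squares (see [10]), a consequence of Cramer's rule and the Cauchy–Binet formula. The fit to finitely many values with weights $k_z\ge0$, when unique, is

$$\frac{\sum_Tc_Tq_T}{\sum_Tc_T},\qquad c_T=\bigl(\det[e(z)]_{z\in T}\bigr)^2\prod_{z\in T}k_z. \tag{2.5}$$

Here $T$ runs over the unisolvent subsets, and $q_T\in\mathcal P$ interpolates the values on $T$.

A lattice $\Lambda=M\mathbb Z^d$ is called *fine* if the matrix $M$ is small.

**Lemma 4.** *If $d\ge2$, $p\ge1$ and $\operatorname{diam}Q>1$, then every sufficiently fine lattice contains a seed lying in the interior of $Q$.*

*Proof* *Step 1. Two clusters.* Choose $0<\eta<1/3$ and affine coordinates $(t,y)\in R\times R^{d-1}$ such that $t$ measures length along the axis $y=0$, and the segment $0\le t\le1+3\eta$ of this axis lies in the interior of $Q$. Until Step 3 we disregard $Q$, and say that two points see each other if their $t$-coordinates differ by less than $1$.

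We use the interpolation sets of Chung and Yao [11]. Take $p+d$ hyperplanes in general position. Their $d$-fold intersections form a unisolvent set. The Lagrange polynomial of a point is a product of $p$ pairwise nonproportional affine factors, one for each hyperplane missing that point. After a generic linear change, no hyperplane has the form $t=\text{const}$, and the points have distinct $t$-coordinates. Take scaled translates $A=\{a_k\}$ and $B=\{b_k\}$ of this set with

$$0<t(a_D)<\dots<t(a_1)<\eta,\qquad 1+2\eta<t(b_1)<\dots<t(b_D)<1+3\eta.$$

As $t$ increases from $2\eta$ to $1+\eta$, the points $b_1,\dots,b_D$ come into view in turn, and then $a_D,\dots,a_1$ go out of view. Hence for $1\le k\le D$ there are open slabs $\Sigma_k$ and $\Sigma'_k$ from which the visible parts of $H=A\cup B$ are, respectively,

$$A\cup\{b_1,\dots,b_k\}\qquad\text{and}\qquad\{a_1,\dots,a_k\}\cup B.$$

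We claim that for $z\in H$ and $q\in\mathcal P$,

$$\text{if $q$ is not a multiple of $\ell_z$, then $q\ell_z$ takes both signs in every slab.} \tag{2.6}$$

Since $\deg q\le p$, some affine factor $\chi$ of $\ell_z$ does not divide $q$. Since $d\ge2$, the hyperplane $\chi=0$ meets the slab in a nonempty relatively open set. The polynomial $q\ell_z/\chi$ is nonzero at some point of this set, and $q\ell_z$ changes sign there. This proves (2.6).

*Step 2. The set $U$.* We choose $2D$ pairs of points, as follows.

(i) By (2.6), choose two points of $\Sigma'_D$ where $\ell_{a_1}\ell_{a_D}$ has opposite signs. We may assume that the line through them misses $B$. Let $\Delta$ be an affine function that vanishes at both points and at no point of $B$.

(ii) For $1\le k\le D$, choose two points of $\Sigma_k$ where $\Delta\ell_{b_k}$ has opposite signs. This is possible by (2.6), because $\ell_{b_k}$ has zeros in $B$ and $\Delta$ has none.

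(iii) Move $H$ slightly so that all its $D$-point subsets are unisolvent. For $1\le k<D$, let $q_k\in\mathcal P$ vanish at $a_1,\dots,a_k$ and equal $\Delta$ at $b_1,\dots,b_{D-k}$. Choose two points of $\Sigma'_k$ where $q_k\ell_{a_k}$ has opposite signs.

To justify (iii), take a sequence of such sets converging to the original $H$. Each $q_k$ is nonzero, because $\Delta(b_1)\ne0$. Along a subsequence, the normalized polynomials $q_k$ converge to nonzero limits vanishing at the original $a_k$. These limits are not multiples of $\ell_{a_k}$, so (2.6) applies to them. A sufficiently late member of the subsequence then satisfies (iii), and retains (i), (ii) and the visibility relations.

Let $U$ consist of the $4D$ chosen points.

*Step 3. Placing the points.* Apply the map $(t,y)\mapsto(t,\sigma y)$, which preserves $\mathcal P$ and all the sign conditions. As $\sigma\to0$, distances tend to differences of $t$-coordinates. For small $\sigma$, all points lie in the interior of $Q$ and $\operatorname{diam}A<1/2$. Moreover, the visibility relations involving $H$ hold for the kernel $K$, with every distance concerned different from $1$.

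These conditions survive small movements of the points. The only equalities required are the two zeros of $\Delta$ in (i), and a small change of $\Delta$ restores them. We may therefore move all the points into any sufficiently fine lattice.

*Step 4. The weights.* Give $a_D,\dots,a_1,b_1,\dots,b_D$ the weights $\varepsilon,\varepsilon^2,\dots,\varepsilon^{2D}$, in this order. By (2.5), as $\varepsilon\to0$ the fit at $u\in U$ tends to the interpolant on the $D$ heaviest points of $H$ that $u$ sees. List the coordinates of $R^H$ in the order

$$b_1,\dots,b_D,\ a_1,\dots,a_D.$$

For the $k$th pair in (ii), $\hat m(u)\to0$. The limit of $V(u)$ vanishes after the coordinate $b_k$, and that coordinate is $-K(u-b_k)\ell_{b_k}(u)\Delta(u)$.

For the $k$th pair in (iii), $\hat m(u)\to q_k(u)$. The limit of $V(u)$ vanishes after the coordinate $a_k$, and that coordinate is $K(u-a_k)\ell_{a_k}(u)q_k(u)$.

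For the pair in (i), the leading set in (2.5) is $A$, whose interpolant is zero. The unique set of the next order is $A$ with $a_1$ replaced by $b_1$. Hence

$$\hat m(u)=\varepsilon\,c(u)\,\frac{\Delta(b_1)}{\ell_{a_1}(b_1)}\,\ell_{a_1}(u)+O(\varepsilon^2),\qquad c(u)>0.$$

Since $\Delta(u)=0$, we have $V(u)=\hat m(u)\,(K(u-z)\ell_z(u))_{z\in H}$. So $V(u)/\varepsilon$ has a finite limit, and by (i) its last coordinate has opposite signs at the two points.

The limiting vectors satisfy (T). Thus the vectors $V(u)$ positively span $R^H$ for small $\varepsilon$, and Lemma 3 gives the seed. ∎

Call a lattice *admissible* if each of its points is a Lebesgue point of $K$. The origin is such a point by continuity, so $M\mathbb Z^d$ is admissible for almost every $M$. The next lemma passes from seeds to densities, with bounds independent of the size of the domain.

**Lemma 5.** *Fix an admissible lattice $\Lambda$, a seed $(Z,w^0,m^0)$ with $Z\subset\Lambda$, and numbers $\rho,R_0>0$. Let $Q$ be a convex body, put $\Lambda_Q=\{z\in\Lambda:\mathbb B(z,\rho)\subset Q\}$, and suppose that*

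(a) *for every $x\in Q$, the ball $\mathbb B(x,1/8)$ contains a unisolvent subset of $\Lambda_Q$;*

(b) *there are translates $Z+\lambda_i\subset\Lambda_Q$, at mutual distances greater than $1$, such that every point of $Q$ is within $R_0$ of one of them.*

*Let $\gamma$ be a function on $Q$ with $\omega_\gamma(1)\le1$. Then there are $f\in C^\infty(Q)$ and $m\in C(Q)\setminus\mathcal P$ such that, on $Q$,*

$$S_fm=m,\qquad C^{-1}\le f\le C,\qquad |m-\gamma|\le C. \tag{2.7}$$

*The constant $C$ depends only on $K$, $p$, the norm, $\Lambda$, the seed, $\rho$ and $R_0$.*

*Proof* In this proof, "bounded" refers to constants with the stated dependence. Weights and functions carry supremum norms.

We proceed in stages. A stage consists of a compact set $E\subset Q$, a function $m\in C(E)$, and a measure $\mu_w=\sum w_z\mu_z$ on $E$. The sum runs over a subset of $\Lambda_Q$, and $\mu_z$ is a probability measure on $\mathbb B(z,1/8)$. We require that

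* $w_z$, $1/w_z$, $m-\gamma$ and $\Gamma_{\mu_w}^{-1}$ be bounded, the last two on $E$;
* the map $\Phi(w,m)=m-S_{\mu_w}m\in C(E)$ vanish at $(w,m)$, and its derivative there have a bounded right inverse.

Each window meets the supports of boundedly many $\mu_z$. Since constants are reproduced, in evaluating $\Phi$ at $x$ we may replace $m$ by $m-\gamma(x)$, which is bounded on the window. It follows from (1.5) that $\Phi''$ is bounded on a ball whose radius is bounded below. Thus Lemma 2 applies at every stage with bounded $L$.

For the initial stage, fix a point $z_0$ in a unisolvent subset of $Z$ of diameter less than $1/2$. Let $E_0=\bigcup(Z+\lambda_i)$. Give the $i$th copy the weights $w^0$ and the values $m^0+\gamma(z_0+\lambda_i)$. Different copies do not see each other, so $\Phi'$ is block diagonal with identical surjective blocks. The requirements hold.

*Step 1. Enlarging a stage.* Let $E\subset E'\subset Q$, where $E'$ is compact and $\Gamma_{\mu_w}^{-1}$ is bounded on $E'$. Assume that $E'$ is finite or that $\mu_w$ has a density, so that (1.5) is continuous on $E'$. Let $\nu$ be a measure on $E'$ giving bounded mass to unit balls.

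Extend $m$ to $E'$ by $m=S_{\mu_w}m$. Then $m-\gamma$ is still bounded. Define

$$\Phi_\tau(w,m)=m-S_{\mu_w+\tau\nu}\,m\in C(E').$$

The map $\Phi_0$ vanishes at the extended pair, and its derivative has a bounded right inverse. Indeed, given $\xi\in C(E')$, use the old right inverse to obtain increments $(\dot w,\dot m)$ for $\xi|_E$. Then extend $\dot m$ to $E'$ as

$$\xi+S_{\mu_w}\dot m+(\partial_wS_{\mu_w}m)\dot w.$$

Subtracting $\gamma(x)$ as above shows that $\Phi_\tau-\Phi_0$ and its first derivative are $O(\tau)$, with a bounded constant. By Lemma 2, for a fixed small $\tau>0$ the map $\Phi_\tau$ has a nearby zero, where its derivative has a bounded right inverse.

*Step 2. Filling the lattice.* Let $E_j$ consist of $E_0$ and all points of $\Lambda_Q$ within $j/2$ of some $z_0+\lambda_i$. Every new point $z$ of $E_{j+1}$ sees a unisolvent subset of $E_j$. For $j=0$ this follows from the choice of $z_0$. For $j\ge1$, take $x$ on the segment from $z$ to the nearest $z_0+\lambda_i$ such that

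$$\|x-z\|\le5/8,\qquad \|x-z_0-\lambda_i\|\le j/2-1/8,$$

and apply (a) at $x$.

Up to translation, there are only finitely many configurations of a lattice point and a unisolvent subset of $\Lambda$ that it sees. Hence the inverse Gram matrices of stage $j$ are bounded on $E_{j+1}$. Apply Step 1 with $\nu$ the counting measure on $E_{j+1}\setminus E_j$. After boundedly many repetitions we reach a stage with $E=\Lambda_Q$ and $\mu_z=\delta_z$.

*Step 3. Spreading the atoms.* Let $\varphi$ be a smooth probability density supported in $\mathbb B=\mathbb B(0,1)$. Replace $\delta_z$ by the density $\eta^{-d}\varphi((\cdot-z)/\eta)$. Take $\eta<\min\{\rho,1/8\}$ so small that the balls $\mathbb B(z,\eta)$ are disjoint. A continuous function on their union is represented by $g=(g_z)\in C(\mathbb B)^{\Lambda_Q}$, where $g_z(s)$ is its value at $z+\eta s$. Let $\Psi_\eta(w,g)$ be the corresponding map $g-Sg$.

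Since $\Lambda$ is admissible, for $z,z'\in\Lambda$ we have

$$\sup_{s\in\mathbb B}\int\bigl|K(z'-z+\eta(s'-s))-K(z'-z)\bigr|\,\varphi(s')\,ds'\to0\quad(\eta\to0). \tag{2.8}$$

Only the finitely many differences with $\|z'-z\|\le2$ matter. By (1.5) and (2.8), the map $\Psi_\eta$ and its first derivative converge, uniformly near the current solution, to

$$\Psi_0(w,g)=\bigl(g_z-S_w\bar g(z)\bigr)_z,\qquad \bar g(z)=\int g_z\varphi,$$

and its derivative. Subtracting a constant in each window shows again that the rate is independent of $Q$ and $\gamma$.

The map $\Psi_0$ vanishes at the constant functions $g_z=m(z)$. Its derivative is the old derivative on weights and constants, and the identity on functions with $\bar g=0$. So it has a bounded right inverse. For a fixed small $\eta$, Lemma 2 gives a stage on the union of the balls.

*Step 4. A positive density.* By (a) and (1.3), the inverse Gram matrices of this stage are bounded on all of $Q$, provided $\eta$ was chosen small enough. Apply Step 1 with $E'=Q$ and $\nu$ equal to Lebesgue measure on $Q$. This gives (2.7), with

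$$f(x)=\tau+\sum_zw_z\eta^{-d}\varphi\bigl((x-z)/\eta\bigr).$$

It remains to ensure that $m\notin\mathcal P$. The vector $m^0$ has positive distance from the restrictions of $\mathcal P$ to $Z$. Lemma 2 was used boundedly many times, and we choose its tolerances to have sum less than this distance. Then $m$ differs from every member of $\mathcal P$ on each copy of $Z$. ∎

*Proof of Theorem 1* By rescaling we may assume $r=1<\operatorname{diam}Q$. Shrinking a fixed ball in $Q$ towards $x$ shows that, for some $c\in(0,1)$, every set $Q\cap\mathbb B(x,1/8)$ with $x\in Q$ contains a ball of radius $2c$.

Choose an admissible lattice $M\mathbb Z^d$ so fine that Lemma 4 applies, and that every ball of radius $c$ contains a lattice translate of the unisolvent set

$$\{Mj:\ j\in\mathbb Z_{\ge0}^d,\ j_1+\dots+j_d\le p\}.$$

For sufficiently small $\rho\le c$, condition (a) of Lemma 5 holds and the seed lies in $\Lambda_Q$. Apply that lemma with one copy of the seed, $R_0=\operatorname{diam}Q$ and $\gamma=0$. Normalizing $f$ does not change $S_f$, so Lemma 1 shows that the resulting pair is exceptional. ∎

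*Proof of Theorem 2* Put $Q_r=[0,1/r]^d$ for $r\le1$. Every point of $Q_r$ lies in a unit subcube, so one constant $c$ in the preceding proof serves for all $r$. Fix an admissible lattice fine enough for this $c$ and for Lemma 4 applied to $\mathbb B(0,1)$. We obtain a seed $Z\subset\mathbb B(0,1)$, and condition (a) of Lemma 5 holds for every $Q_r$ with $\rho=c$.

Choose a maximal family of lattice points $\lambda_i$ with $\mathbb B(\lambda_i,2)\subset Q_r$ and mutual distances greater than $3$. If $r_0$ is small and $r\le r_0$, every point of $Q_r$ is within a fixed distance of a lattice point $\lambda$ with $\mathbb B(\lambda,2)\subset Q_r$. By maximality, $\lambda$ is within $3$ of some $\lambda_i$. Thus condition (b) holds with $R_0$ independent of $r$.

Apply Lemma 5 to $\gamma(x)=g(rx)/\omega_g(r)$, obtaining $\tilde f$ and $\tilde m$ on $Q_r$. On the unit cube set $m(x)=\omega_g(r)\,\tilde m(x/r)$, and let $f$ be the probability density proportional to $\tilde f(x/r)$. Then $S_{F,r}m=m$, and (1.4) holds with $C_1=C^2$ and $C_2=C$. The pair is exceptional by Lemma 1. ∎

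*Proof of Theorem 3* The proof of Theorem 2 used $d\ge2$ only to obtain a seed. Lemma 3 involves only the values of $K$ on differences of points of $H\cup U$, and we now prescribe these values.

Take disjoint sets $A=\{a_k\}$ and $B=\{b_k\}$ of $D=p+1$ points in $(0,1/4)$, and put $\Delta=1$. For $z\in B$, choose two points in $(0,1/4)$ where $\ell_z$ has opposite signs. Declare that, within $H$, they see exactly $A\cup\{z\}$.

For $z\in A$, let $q_z\in\mathcal P$ vanish at $z$ and equal $1$ at $b_1,\dots,b_{D-1}$. It cannot vanish on all of $A$, so $q_z\ell_z$ changes sign at some point of $A\setminus\{z\}$. Choose two nearby points where it has opposite signs. Declare that, within $H$, they see exactly $\{z\}\cup B$.

Let $U$ be the set of chosen points. After a small movement, all points of $H\cup U$ are distinct rational multiples of $\sqrt2$, and different unordered pairs have different distances. Define an even function on their differences. It is $0$ for pairs in $A\times B$ and for the pairs in $U\times H$ declared invisible, and $1$ otherwise.

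Use the weights of Step 4 of Lemma 4. By (2.5), for the pair attached to $z\in B$, the limit of $V(u)$ has the single nonzero coordinate $-\ell_z(u)$. For the pair attached to $z\in A$, its only nonzero coordinate in $A$ is $q_z(u)\ell_z(u)$. Hence (T) holds, and Lemma 3 gives a seed.

By Lemma 2, a seed persists when the prescribed zeros are replaced by a small positive number. Interpolate the logarithms of the prescribed values by an even polynomial. Let $K$ be its exponential on $[-1,1]$ and zero elsewhere. The seed lies in $(\sqrt2/N)\mathbb Z$ for arbitrarily large $N$. These lattices avoid $\pm1$ and so are admissible. The proof of Theorem 2 now applies. ∎

*Remark.* Since $m=S_{F,r}m$, the regression functions constructed above are of class $C^k$ whenever $K\in C^k(R^d)$. For $d\ge2$ and a $C^\infty$ kernel satisfying (1.3), both $f$ and $m$ are therefore $C^\infty$ on $Q$.
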